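# Bumpless output feedback stabilization of asynchronously switched linear systems: Exact conditions for delays below the dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a continuous-time switched linear system with finitely many modes and a minimum dwell time can be stabilized by a bank of linear output feedback controllers that learns the mode late and acts through a prescribed low-pass filter. For a known constant delay strictly between zero and the dwell time, two decoupled matrix conditions are necessary and sufficient. They involve neither the delay nor the filter, and the controller needs no timers or resets. Within this controller class, such a delay never destroys stabilizability, and some plants can be stabilized only if a delay is present. If the controller state may jump according to the delayed switching history, the class stabilizes every plant that any causal nonlinear controller with instantaneous mode information can stabilize. Both results can fail when the delay reaches the dwell time. For controllable and observable modes with unknown delays of at most $\tau_d$, every average dwell time above $\tau_d$ is shown to suffice, whereas $\tau_d/2$ in general does not. The designs give finite-time bounds and $H_\infty$ levels independent of the horizon, but their size and the controller order are not optimized.

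**Keywords:** Asynchronously switched systems; Bumpless transfer control; Dynamic output feedback; Dwell time; Separation principle

## 1. Introduction

The usual controller for a switched linear plant consists of one linear controller per mode and a detector that selects among them. Detection takes time, so the wrong controller is active for a while after each switch [2–4]. The standard analysis lets a Lyapunov function decay at rate $\alpha$ when the modes match, grow at rate $\beta$ when they do not, and jump by a factor $\mu\ge1$. For delays up to $\tau_d$, it gives the average dwell time (ADT) condition [3]

$$\tau_a>\frac{(\alpha+\beta)\tau_d+\ln\mu}{\alpha}.\tag{1}$$

A change of controller also makes the input jump, which bumpless transfer methods aim to prevent [5]. Liu, Wu, Du and Fei [1] treat both effects for dynamic output feedback. They place a first-order filter before the plant and derive matrix inequalities for finite-time boundedness and $H_\infty$ performance. These criteria are only sufficient. When they fail, one cannot tell whether the obstacle is the plant, the delay, the filter or the Lyapunov argument.

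Exact results are known for neighbouring problems. Blanchini, Miani and Mesquine [6], building on [7], proved a separation principle for arbitrary switching with instantaneous mode information. Stability under a dwell time, without control, has exact Lyapunov characterizations [8–10]. In discrete time, controllers that remember past modes are studied in [11]. Alves Lima, Della Rossa and Girard [12] show that memory is unnecessary for discrete-time state feedback, and leave output feedback for future work. For controllable modes and synchronous state feedback, high gain overcomes any bounded switching frequency [13]. Sampled mode information is handled in [14] by sampling fast enough. To our knowledge, no exact solvability condition has been given for the asynchronous output feedback problem, with or without the filter.

The contributions of this paper are the following.

1. For a minimum dwell time $\tau_m$ and a known constant delay $\tau\in(0,\tau_m)$, we give a necessary and sufficient condition for the architecture of [1] to contain a stabilizing controller (Theorem 1). The modes need not be controllable or observable. The condition does not depend on $\tau$ or on the filter.
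2. We characterize the plants that some causal controller with undelayed mode information can stabilize. All of them can be stabilized, for every such $\tau$, by a linear bumpless controller with scheduled state jumps (Theorem 2).
3. For controllable and observable modes and unknown time-varying delays, (1) can be replaced by $\tau_a>\tau_d$. This is optimal for the controller class up to a factor of two (Theorem 3). The Lyapunov argument of [1] can lose an arbitrarily large factor.
4. Examples show that Theorems 1 and 2 fail at $\tau=\tau_m$, that a positive delay can be necessary, and that the scheduled jumps cannot always be removed.

Section 2 states the problem. Section 3 shows which closed-loop transitions can be produced across a switch, and Section 4 gives the main theorems. Section 5 contains examples and Section 6 concludes. The theorems are proved in the appendices.

**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ its induced norm. $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the maximal absolute column and row sums. The associated matrix measures are $\mu_1$ and $\mu_\infty$, so that $\|e^{Pt}\|_1\le e^{\mu_1(P)t}$ for $t\ge0$, and likewise for $\infty$. $M^\dagger$ is the Moore–Penrose inverse and $(\psi*z)(t)=\int_0^t\psi(s)z(t-s)\,ds$. Once $\varrho>0$ is fixed, $[g]_t=\sup_{0\le s\le t}e^{\varrho s}|g(s)|$. The letter $c$ denotes constants independent of time, initial state and switching signal.

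## 2. Problem Formulation and Preliminaries

The plant is

$$\dot x=A_\sigma x+B_\sigma u+D_\sigma\omega,\qquad y=C_\sigma x+E_\sigma\omega,\tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and a finite mode set $\mathcal S$. The signal $\sigma:\mathbb R\to\mathcal S$ is right-continuous and piecewise constant, with switching instants $0\le t_1<t_2<\cdots$. Its value before $t_1$ is the *initial mode*. The set $\mathcal D(\tau_m)$ consists of the signals with $t_{k+1}-t_k\ge\tau_m$ for all $k$. We write $\mathcal R_i$ for the reachable subspace of $(A_i,B_i)$ and $\mathcal N_i$ for the unobservable subspace of $(C_i,A_i)$. Except in Lemma 5, $\omega=0$.

A *switched linear controller* is a finite-dimensional system

$$\dot x_c=A_{c\hat\sigma}x_c+B_{c\hat\sigma}y,\qquad v=C_{c\hat\sigma}x_c+D_{c\hat\sigma}y,\tag{3}$$

with $u=v$. It *has delay* $\tau$ if $\hat\sigma(t)=\sigma(t-\tau)$, and it then switches at $s_k=t_k+\tau$. A *bumpless controller* consists, as in [1], of (3) followed by the filter

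$$\dot u=K_f(v-u),\qquad K_f>0.\tag{4}$$

Its input $u$ to the plant is continuous. It is itself a switched linear controller, with state $(x_c,u)$.

A controller of either kind is called *scheduled* if it is also allowed jumps $x_c(s_k)=J_kx_c(s_k^-)$. The matrices $J_k$ must be uniformly bounded and determined by $\hat\sigma$ on $(-\infty,s_k]$.

**Definition 1.** Such a controller *stabilizes* (2) on a class of switching signals if there are $c,\lambda>0$ such that the closed-loop transition matrix satisfies $\|\Phi(t,s)\|\le ce^{-\lambda(t-s)}$ for all $t\ge s\ge0$ and all signals in the class.

**Definition 2.** A *causal controller* is any rule that determines $u(t)$ from $y$ on $[0,t]$ and $\sigma$ on $(-\infty,t]$. For every $x(0)$ and $\sigma$, the closed loop must have exactly one solution on each interval $[0,t)$, $t\le\infty$. The controller *stabilizes* (2) on $\mathcal D(\tau_m)$ if $|x(t)|+|u(t)|\le b(|x(0)|,t)$ for one function $b\in\mathcal{KL}$ and all $\sigma\in\mathcal D(\tau_m)$.

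**Definition 3** (see [15]). A signal has ADT $\tau_a$ and chatter bound $N_0$ if every interval $[s,t]$ contains at most $N_0+(t-s)/\tau_a$ switching instants. For $N_0=1$ this class is $\mathcal D(\tau_a)$.

The next three lemmas are standard. The first two underlie the polyhedral methods of [6,7,9].

**Lemma 1.** *Let $\nu$ be a norm on $\mathbb R^n$ and $0<\theta<1$. There is a matrix $Z$ of rank $n$, whose columns satisfy $\nu<1$, such that every matrix whose columns satisfy $\nu\le\theta$ equals $ZQ$ for some $Q$ with $\|Q\|_1<1$.*

*Proof.* Fix $\theta'\in(\theta,1)$. Take as columns the vertices of a polytope that contains $\{\nu\le\theta'\}$ and lies in $\{\nu<1\}$. ∎

**Lemma 2.** *Let finitely many norms $W_i$ satisfy $W_i(e^{\mathcal A_it}\chi)\le e^{-\lambda t}W_i(\chi)$ for $t\ge 0$ and $W_i(T_{ij}\chi)\le\theta_0W_j(\chi)$ for $i\ne j$, where $\lambda>0$ and $\theta_0<1$. Then there are matrices $\mathcal M_i$ of full column rank and matrices $H_i,V_{ij}$ such that*

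$$\mathcal M_i\mathcal A_i=H_i\mathcal M_i,\quad \mu_\infty(H_i)<0,\qquad \mathcal M_iT_{ij}=V_{ij}\mathcal M_j,\quad\|V_{ij}\|_\infty<1 .$$

*In particular, the first two relations are solvable for every Hurwitz matrix.*

*Proof.* For small $h>0$, the $W_i$-norm of $I+h\mathcal A_i$ is at most $e^{-\lambda h}+O(h^2)<1$. Let $\theta<1$ exceed these norms and $\theta_0$. Let $\mathcal M_i^T$ be the matrix of Lemma 1 for the dual norm of $W_i$. Then $\mathcal M_i(I+h\mathcal A_i)=\hat H_i\mathcal M_i$ and $\mathcal M_iT_{ij}=V_{ij}\mathcal M_j$ with $\|\hat H_i\|_\infty<1$ and $\|V_{ij}\|_\infty<1$. Put $H_i=(\hat H_i-I)/h$. ∎

**Lemma 3.** *Let $\varphi$ be a continuous, compactly supported matrix function on $[0,\infty)$ and let $\varepsilon>0$. There are matrices $Y,F,G$ with $\|e^{Ft}\|\le e^{-t}$ and $\|Ye^{Ft}G-\varphi(t)\|\le\varepsilon e^{-t}$ for all $t\ge0$.*

*Proof.* The function $e^t\varphi(t)$ is a continuous function of $e^{-t}\in[0,1]$. Approximate it uniformly by a polynomial, and realize the result with a diagonal $F$. ∎

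## 3. Stability and boundedness analysis

Fix a controller (3) with $u=v$ and $x_c\in\mathbb R^{n_c}$, and put $\chi=(x,x_c)$. With plant mode $i$ and controller mode $j$, the closed-loop matrix is

$$\mathcal A_{ij}=\begin{bmatrix}A_i&0\\0&0\end{bmatrix}+\mathcal B_i\begin{bmatrix}D_{cj}&C_{cj}\\B_{cj}&A_{cj}\end{bmatrix}\mathcal C_i,\qquad \mathcal B_i=\operatorname{diag}(B_i,I),\quad\mathcal C_i=\operatorname{diag}(C_i,I).\tag{5}$$

During the time $\tau_m$ after a switch from $j$ to $i$, the state $\chi$ is multiplied by

$$T^0_{ij}=e^{\mathcal A_{ii}(\tau_m-\tau)}e^{\mathcal A_{ij}\tau}.$$

Call a matrix $T$ *$i$-admissible* if $T-\operatorname{diag}(e^{A_i\tau_m},0)$ has range in $\mathcal R_i\times\mathbb R^{n_c}$ and vanishes on $\mathcal N_i\times\{0\}$. The matrix $T^0_{ij}$ is $i$-admissible, because inputs act only within $\mathcal R_i$ and states in $\mathcal N_i$ produce no output. The next lemma shows that, for the purpose of stabilization, admissibility is the only restriction on the transition.

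An instant $t\ge0$ is *free* if it lies in no interval $(t_k,t_k+\tau_m)$. Given matrices $T_k$, the *reduced system* is defined on the free instants by

$$\dot\chi=\mathcal A_{\sigma\sigma}\chi,\qquad\chi(t_k+\tau_m)=T_k\chi(t_k).\tag{6}$$

**Lemma 4.** *For each $\sigma\in\mathcal D(\tau_m)$, let $T_k$ be $\sigma(t_k)$-admissible and determined by $\sigma$ on $(-\infty,t_k]$. Suppose that the $T_k$ are uniformly bounded and that (6) satisfies $|\chi(t)|\le ce^{-\lambda(t-s)}|\chi(s)|$ for all free $s\le t$, with $\lambda>0$. Then, for every $\tau\in(0,\tau_m)$, a scheduled switched linear controller with delay $\tau$ stabilizes (2) on $\mathcal D(\tau_m)$. If $T_k$ depends only on the pair $(\sigma(t_k),\sigma(t_k^-))$, no jumps are needed.*

*Proof.* A free instant occurs within time $\tau_m$ of any instant, so it suffices to estimate solutions that start at a free instant. We call that instant $0$ and renumber the later switches. At the $k$th switch, write $j=\sigma(t_k^-)$ and $i=\sigma(t_k)$. Fix $0<\varrho<\min\{\lambda,1\}$.

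*Step 1: an exact correction.* Add a signal $f=(f_1,f_2)$ to $(u,\dot x_c)$ and let $z=(y,x_c)$. Then

$$\dot\chi=\mathcal A_{\sigma\hat\sigma}\chi+\mathcal B_\sigma f,\qquad z=\mathcal C_\sigma\chi .$$

By (5), the reachable subspace of $(\mathcal A_{ii},\mathcal B_i)$ is $\mathcal R_i\times\mathbb R^{n_c}$, and the unobservable subspace of $(\mathcal C_i,\mathcal A_{ij})$ is $\mathcal N_i\times\{0\}$. Let $\Pi_i^r$ be the orthogonal projector onto the first. Let $\Pi_i^o$ be the orthogonal projector whose kernel is the second.

Gramians weighted by bump functions give continuous kernels $\varphi_i$ and $\psi_{ij}$, supported in $(0,\tau_m-\tau)$ and $(0,\tau)$ respectively, such that

$$\int_0^{\tau_m-\tau}e^{\mathcal A_{ii}(\tau_m-\tau-s)}\mathcal B_i\varphi_i(s)\,ds=\Pi_i^r,\qquad\int_0^\tau\psi_{ij}(\tau-s)\,\mathcal C_ie^{\mathcal A_{ij}s}\,ds=\Pi_i^o .$$

This uses both $\tau>0$ and $\tau<\tau_m$. Put $\Delta_k=T_k-T^0_{ij}$. Admissibility gives $\Pi_i^r\Delta_k\Pi_i^o=\Delta_k$. Write

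$$f(t)=\varphi_i(t-s_k)\,\Delta_k\,(\psi_{ij}*z)(s_k)+g(t),\qquad s_k\le t<s_{k+1},\tag{7}$$

and $f=g$ before $s_1$. The first term in (7) vanishes from $t_k+\tau_m$ on.

If $g=0$, then $(\psi_{ij}*z)(s_k)=\Pi^o_i\chi(t_k)$, and hence $\chi(t_k+\tau_m)=T_k\chi(t_k)$. For general $g$, this identity holds up to an error of at most $c\sup_{[t_k,t_k+\tau_m]}|g|$. On the same interval, $|\chi(t)|\le c(|\chi(t_k)|+\sup_{[t_k,t]}|g|)$. Variation of constants for (6) therefore gives

$$[\chi]_t\le c\,(|\chi(0)|+[g]_t).\tag{8}$$

*Step 2: a finite-dimensional realization.* Let $\varepsilon\le1$. Apply Lemma 3 to the stacked kernels to get approximations $Y_{ij}e^{F_1t}G_1$ of $\psi_{ij}$ and $Y_ie^{F_2t}G_2$ of $\varphi_i$. Add the controller state $\zeta$ with $\dot\zeta=F_1\zeta+G_1z$, and put $\Gamma_k=G_2\Delta_kY_{ij}$.

Suppose first that $T_k$ depends only on $(i,j)$, and write $\Gamma_k=\Gamma_{ij}$. Add one state $\eta_l$ for each mode $l$. While $\hat\sigma=j$, let

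$$f=Y_j\eta_j,\qquad\dot\eta_j=F_2\eta_j,\qquad\dot\eta_l=\Gamma_{lj}(F_1\zeta+G_1z)-\kappa(\eta_l-\Gamma_{lj}\zeta)\quad(l\ne j),$$

where $\kappa\ge1$. The complete controller has the form (3). Its idle states track the values they will need, as in conditioning schemes [5]. Indeed, $\eta_l-\Gamma_{lj}\zeta$ decays exactly at rate $\kappa$.

*Step 3: stability.* Let $X=(\chi,\zeta,\eta)$, $s_0=0$ and $|\eta|=\max_l|\eta_l|$. Below, $c$ is independent of $\varepsilon$ and $\kappa$, and $c_\varepsilon$ is independent of $\kappa$. We have $[\zeta]_t\le c_\varepsilon(|X(0)|+[\chi]_t)$. For $t\in[s_{k-1},s_k]$,

$$e^{\varrho t}|\eta(t)|\le e^{-(1-\varrho)(t-s_{k-1})}\,e^{\varrho s_{k-1}}|\eta(s_{k-1})|+c_\varepsilon[\zeta]_t .$$

Since $s_k-s_{k-1}\ge\tau$, a geometric sum gives

$$[\zeta]_t+[\eta]_t\le c_\varepsilon(|X(0)|+[\chi]_t).\tag{9}$$

Thus the tracking error $\epsilon_k=\eta_i(s_k)-\Gamma_k\zeta(s_k)$ satisfies

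$$e^{\varrho s_k}|\epsilon_k|\le c_\varepsilon e^{-(\kappa-1)\tau}(|X(0)|+[\chi]_{s_k}).$$

On $[s_k,s_{k+1})$ we have $f(t)=Y_ie^{F_2(t-s_k)}\big(G_2\Delta_kY_{ij}\zeta(s_k)+\epsilon_k\big)$. Before $s_1$ we have $|f(t)|\le c_\varepsilon e^{-t}|X(0)|$. Comparison with (7) yields

$$[g]_t\le\big(c\varepsilon+c_\varepsilon e^{-(\kappa-1)\tau}\big)[\chi]_t+c_\varepsilon|X(0)|.$$

Choose $\varepsilon$ small and then $\kappa$ large. Now (8) and (9) give $[X]_t\le c_\varepsilon|X(0)|$ for all $t$, which is the required estimate.

For general $T_k$, use a single state with $\dot\eta=F_2\eta$, $f=Y_{\hat\sigma}\eta$ and jumps $\eta(s_k)=\Gamma_k\zeta(s_k)$. Then (9) is immediate and $\epsilon_k=0$, and the same conclusion follows. ∎

Stability in the sense of Definition 1 implies the finite-time properties considered in [1], on all horizons at once.

**Lemma 5.** *Let a controller stabilize (2) in the sense of Definition 1, and let $X$ be the closed-loop state. For all $c_1,d>0$ and $Q>0$ there are $c_2$ and $\gamma$ such that, for every $T>0$ and every signal in the class:*

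1. *$X(0)^TQX(0)<c_1$ and $\int_0^T|\omega|^2dt\le d$ imply $X(t)^TQX(t)<c_2$ on $[0,T]$;*
2. *$X(0)=0$ implies $\int_0^T|y|^2dt\le\gamma^2\int_0^T|\omega|^2dt$.*

*Proof.* We have $|X(t)|\le c|X(0)|+c\int_0^te^{-\lambda(t-s)}|\omega(s)|\,ds$. Use the Cauchy–Schwarz inequality for the first claim and Young's inequality for the second. ∎

## 4. Controller design

Consider the following three conditions on the plant and the dwell time.

**(C)** There are an integer $q$, matrices $Z_i\in\mathbb R^{n\times q}$ of rank $n$, and matrices $U_i,P_i,Q_{ij}$ such that, for all $i$ and all $j\ne i$,

$$\begin{aligned}&A_iZ_i+B_iU_i=Z_iP_i,&&\mu_1(P_i)<0,\\&\operatorname{im}\big(Z_iQ_{ij}-e^{A_i\tau_m}Z_j\big)\subseteq\mathcal R_i,&&\|Q_{ij}\|_1<1.\end{aligned}$$

**(O)** There are an integer $q$, matrices $M_i\in\mathbb R^{q\times n}$ of rank $n$, and matrices $L_i,H_i,V_{ij}$ such that, for all $i$ and all $j\ne i$,

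$$\begin{aligned}&M_iA_i+L_iC_i=H_iM_i,&&\mu_\infty(H_i)<0,\\&\ker\big(M_ie^{A_i\tau_m}-V_{ij}M_j\big)\supseteq\mathcal N_i,&&\|V_{ij}\|_\infty<1.\end{aligned}$$

**(Z)** There is $T_0>0$ with the following property. If $\sigma\in\mathcal D(\tau_m)$, $t\ge T_0$, and $\dot x=A_\sigma x$, $C_\sigma x=0$ on $[0,t)$, then $|x(t)|\le|x(0)|/2$.

Condition (C) involves only the pairs $(A_i,B_i)$, while (O) and (Z) involve only the pairs $(C_i,A_i)$. The size $q$ may be allowed to depend on the mode, since $P_i$ and $H_i$ can be padded with a block $-I$ and the other matrices with zeros. For fixed $Z_i$ and $M_i$, conditions (C) and (O) are linear programs. We give no a priori bound on $q$.

The filter is handled through the *augmented plant*, which has state $(x,u)$, input $\dot u$ and output $(y,u)$.

**Lemma 6.** *Each of (C), (O), (Z), controllability of the modes and observability of the modes passes from (2) to the augmented plant. If a switched linear controller stabilizes the augmented plant, then for every $K_f>0$ a bumpless controller stabilizes (2) for the same signals $(\sigma,\hat\sigma)$. The same holds for scheduled controllers.*

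*Proof.* The augmented reachable and unobservable subspaces are $\mathcal R_i\times\mathbb R^{n_u}$ and $\mathcal N_i\times\{0\}$. This settles controllability, observability and (Z). For (C), take a small $\varepsilon>0$ and

$$\bar Z_i=\begin{bmatrix}Z_i&0\\U_i&\varepsilon I\end{bmatrix},\quad\bar P_i=\begin{bmatrix}P_i&\varepsilon Z_i^\dagger B_i\\0&-I\end{bmatrix},\quad\bar U_i=[\,U_i\;\;\varepsilon I\,]\bar P_i,\quad\bar Q_{ij}=\operatorname{diag}(Q_{ij},0).$$

For (O), take

$$\bar M_i=\operatorname{diag}(M_i,I),\quad\bar H_i=\operatorname{diag}(H_i,-I),\quad\bar L_i=\begin{bmatrix}L_i&-M_iB_i\\0&-I\end{bmatrix},\quad\bar V_{ij}=\operatorname{diag}(V_{ij},0).$$

Now let a controller with output $w$ stabilize the augmented plant. Add a state $\hat u$ with $\dot{\hat u}=w$, feed $(y,\hat u)$ to that controller, and set $v=\hat u+w/K_f$. By (4), $u-\hat u$ decays at rate $K_f$. The remaining states obey the stable augmented closed loop, driven by $B_\sigma(u-\hat u)$. ∎

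The first theorem decides solvability for controllers of the form (3)–(4).

**Theorem 1.** *For $\tau_m>0$, the following statements are equivalent.*

1. *Conditions (C) and (O) hold.*
2. *For some $\tau\in[0,\tau_m]$, a switched linear controller with delay $\tau$ stabilizes (2) on $\mathcal D(\tau_m)$.*
3. *For every $\tau\in(0,\tau_m)$ and every $K_f>0$, a bumpless controller with delay $\tau$ stabilizes (2) on $\mathcal D(\tau_m)$.*

*Proof.* See Appendix A. ∎

The second theorem compares linear asynchronous controllers with all causal controllers.

**Theorem 2.** *For $\tau_m>0$, the following statements are equivalent.*

1. *Conditions (C) and (Z) hold.*
2. *Some causal controller stabilizes (2) on $\mathcal D(\tau_m)$.*
3. *For every $\tau\in(0,\tau_m)$ and every $K_f>0$, a scheduled bumpless controller with delay $\tau$ stabilizes (2) on $\mathcal D(\tau_m)$.*

*If $\mathcal N_i\cap\mathcal N_j=\{0\}$ for all $i\ne j$, these statements are also equivalent to those of Theorem 1, so no jumps are needed. This covers state feedback and observable modes.*

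*Proof.* See Appendix B. ∎

In both theorems the controller depends on $\tau$. We next allow *unknown delays of at most $\tau_d$*. This means that the detection instants $s_k\in[t_k,t_k+\tau_d]$ form an arbitrary nondecreasing sequence. The signal $\hat\sigma$ equals $\sigma(t_k)$ on $[s_k,s_{k+1})$, and it equals the initial mode before $s_1$. No minimum dwell time is assumed, so several switches may await detection at once.

**Theorem 3.** *Consider signals with ADT $\tau_a$, chatter bound $N_0$ and unknown delays of at most $\tau_d$.*

1. *Let every $(A_i,B_i)$ be controllable and every $(C_i,A_i)$ observable. If $\tau_a>\tau_d$, then for every $N_0$ and every $K_f>0$ there is a bumpless controller (3)–(4) that stabilizes (2) on this class.*
2. *If $\tau_a\le\tau_d/2$ and $N_0\ge2$, no switched linear controller stabilizes the plant*

$$\dot x=x+b_\sigma u,\qquad y=x,\qquad b_1=1,\quad b_2=-M<0.\tag{10}$$

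*Proof.* See Appendix C. ∎

**Remark 1.** Decay rates are covered as well. For $0<\lambda<K_f$, adding $\lambda I$ to the closed-loop matrices gives a closed loop of the same form, with plant matrices $A_i+\lambda I$ and filter constant $K_f-\lambda$. In Theorem 1, a rate above $\lambda$ is therefore achievable exactly when (C) and (O) hold for $A_i+\lambda I$. In Theorem 3(1), every rate below $K_f$ is achievable.

## 5. Illustrative Examples

**Case 1 (boost converter).** The converter in [1] has

$$A_1=10^3\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\quad A_2=10^3\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad B_1=B_2=\begin{bmatrix}10^3\\0\end{bmatrix},$$

with $C_1=[-1.5\;\;1]$ and $C_2=[-1.7\;\;{-0.1}]$. Both modes are observable, so (Z) holds. Mode 1 is controllable and mode 2 is stabilizable.

Choose $K_i$ with $A_i+B_iK_i$ Hurwitz. Lemma 2, applied to the transposed matrices, gives the first line of (C). Take $Q_{12}=0$, and scale down $(Z_1,U_1)$ until $Q_{21}=Z_2^\dagger e^{A_2\tau_m}Z_1$ satisfies $\|Q_{21}\|_1<1$. By Theorem 2, a stabilizing bumpless controller without jumps exists whenever $0<\tau<\tau_m$.

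With the constant delay $0.1$, $N_0=1$ and $K_f=10$, every dwell time above $0.1$ is therefore feasible. The values $0.8093$ and $3.7661$ reported in [1] concern a prescribed ratio $c_2/c_1$, which we do not impose.

**Case 2 (conservatism of (1)).** Consider (10) with any switched linear controller. Let a positive definite, radially unbounded function $V$ be attached to controller mode 1, as in [1]. Suppose that $\dot V\le-\alpha V$ along $\mathcal A_{11}$ and $\dot V\le\beta V$ along $\mathcal A_{21}$.

Along $(M\mathcal A_{11}+\mathcal A_{21})/(M+1)$ we have $\dot x=x$ and $\dot V\le(\beta-M\alpha)V/(M+1)$. Hence $\beta>M\alpha$, and the right side of (1) exceeds $(M+1)\tau_d$. Theorem 3 requires only $\tau_a>\tau_d$, for every $M$.

In the remaining cases, $\tau_m=1$ and $J=\begin{bmatrix}-1&12\\0&-1\end{bmatrix}$.

**Case 3 (failure at $\tau=\tau_m$).** Let the three modes $(A_i,B_i,C_i)$ be $(J,0,I)$, $(J^T,I,0)$ and $(J^T,-I,0)$. Put $W=\operatorname{diag}(24,1)$ and let $\varepsilon>0$ be small.

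Condition (C) holds with $Z_1=W$, $P_1=W^{-1}JW$, $Z_2=Z_3=\varepsilon I$ and $P_2=P_3=-I$. Here $Q_{1j}=\varepsilon W^{-1}e^J$ and the other $Q_{ij}$ are zero.

Condition (O) holds with $M_1=I/\varepsilon$, $H_1=-I$, $M_2=M_3=W$ and $H_2=H_3=WJ^TW^{-1}$. Here $V_{1j}=0$, $V_{i1}=\varepsilon We^{J^T}$ and $V_{23}=V_{32}=e^{H_2}$. Thus every delay $\tau\in(0,1)$ can be tolerated.

Now let $\tau\ge1$. Use mode 1 on $[2l,2l+1)$, and mode 2 or 3 on $[2l+1,2l+2)$. During the second interval, neither $y$ nor $\hat\sigma$ depends on this choice. Hence

$$x(2l+2)=e^{J^T}e^Jx(2l)\pm g_l,$$

where $g_l$ does not depend on the sign. Choose each sign so that $g_l$ does not reduce the component along the leading eigenvector of $e^{J^T}e^J$. That component grows by a factor of at least $\|e^J\|^2>1$ per period. No controller that is causal in $(y,\hat\sigma)$, linear or not, stabilizes this plant.

**Case 4 (a delay can be necessary).** On $\mathbb R^2\times\mathbb R^2$, let $A_1=A_2=\operatorname{diag}(J,J)$, $A_3=A_4=\operatorname{diag}(J^T,J^T)$ and $B_i=I$. Let

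$$C_1=[0\;\;I],\quad C_2=[I\;\;0],\quad C_3=[I\;\;{-I}],\quad C_4=[I\;\;I].$$

The spaces $\mathcal N_1,\dots,\mathcal N_4$ consist of the vectors $(w,0)$, $(0,w)$, $(w,w)$ and $(w,-w)$. They intersect pairwise in $\{0\}$ and each $A_i$ is Hurwitz, so (Z) holds. Condition (C) holds with $Z_i=I$, $P_i=-I$ and $Q_{ij}=0$. By Theorem 2, a stabilizing bumpless controller without jumps exists for each $\tau\in(0,1)$.

No switched linear controller stabilizes this plant with $\tau=0$. To see this, we first show that no norms $\nu_1,\dots,\nu_4$ satisfy

$$\nu_j(e^{-1}e^{A_i}x)\le\nu_i(x)\qquad(x\in\mathcal N_i,\ j\ne i).\tag{11}$$

Put $G=e^{-1}e^J$, $a(w)=\max\{\nu_1(w,0),\nu_2(0,w)\}$ and $b(w)=\max\{\nu_3(w,w),\nu_4(w,-w)\}$. The triangle inequality and (11) give $b(Gw)\le2a(w)$ and $a(G^Tw)\le b(w)$. Thus $a(G^TGw)\le2a(w)$, which forces $\|G\|^2\le2$. But $\|G\|^2\ge144e^{-4}>2$.

Suppose that a synchronous controller (3) were stabilizing. Let $\nu_j(x)$ be the supremum of $|\chi(t)|$ over $t\ge0$ and over signals equal to $j$ on $[0,1)$, with $\chi(0)=(x,0)$. For $x\in\mathcal N_i$, one time unit in mode $i$ takes $(x,0)$ to $(e^{A_i}x,0)$. These norms would therefore satisfy (11).

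The delay helps because it lets the controller process the first outputs of a new mode while it still knows the previous mode.

**Case 5 (jumps can be necessary).** Add to Case 4 the mode $(A_5,B_5,C_5)=(-I,I,0)$. Condition (C) still holds. A nonzero trajectory with zero output visits at most one of the first four modes, and $A_5$ commutes with each $A_i$. Hence (Z) holds as well.

If (O) held, then for $x\in\mathcal N_i$ and $i\le4$ we would have

$$\|M_5e^{-1}e^{A_i}x\|_\infty\le\|M_ie^{A_i}x\|_\infty\le\|M_5x\|_\infty .$$

This is (11) with four equal norms, which is impossible. So the conditions of Theorem 2 hold for this plant, while those of Theorem 1 fail.

## 6. Conclusions

For a known constant delay strictly between zero and the minimum dwell time, stabilization by a bank of linear bumpless output feedback controllers is decided by conditions (C) and (O). With scheduled jumps, it is decided by (C) and (Z), and no causal controller with instantaneous mode information stabilizes more plants. For controllable and observable modes, an ADT above the delay bound suffices even when the delays are unknown.

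The constructions may require high order and large gains, and they do not meet a prescribed transient bound. Three questions remain open here: the least achievable overshoot, an exact criterion for general plants with unknown delays, and the exact threshold between $\tau_d/2$ and $\tau_d$ in Theorem 3.

## Appendix A. Proof of Theorem 1

Statement 3 clearly implies statement 2.

**Necessity of (C).** We prove (C) assuming only that some causal controller stabilizes (2). A controller as in statement 2, started from $x_c(0)=0$, is one. The value-function norm used below is a continuous-time, dwell-time version of the one in [12].

A *strategy* for $(i,x)$ assigns an input to each $\sigma\in\mathcal D(\tau_m)$ with initial mode $i$, to be applied from $x(0)=x$. Signals that agree on $(-\infty,t)$ must receive inputs that agree on $[0,t)$.

The given controller supplies a strategy for each standard basis vector. Linear combinations of these give, for every $x$, a strategy with $|x(t)|+|u(t)|\le\sqrt n\,b(1,t)|x|$. Choose $T$ with $\sqrt n\,b(1,T)\le1/2$. Restart the strategy at each multiple of $T$, from the current state and the mode just before that time. This is allowed because the remaining signal again belongs to $\mathcal D(\tau_m)$. With $\lambda=(\ln2)/T$, it follows that

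$$\nu_i(x)=\inf_{\text{strategies}}\ \sup_{\sigma,\;t\ge0}e^{\lambda t}\big(|x(t)|+|u(t)|\big)$$

satisfies $|x|\le\nu_i(x)\le c|x|$. Strategies can be added and scaled, so $\nu_i$ is a norm.

Let $\nu_j(x)<1$ and fix a strategy of cost less than one. First keep mode $j$ on $[0,h)$. Any signal with initial mode $j$ can follow, so $\nu_j(x(h))\le e^{-\lambda h}$. Let $\bar u$ be the mean input on $[0,h)$. Since the state and input are bounded by one, $x(h)=x+h(A_jx+B_j\bar u)+O(h^2)$, uniformly in $x$. For a fixed small $h$,

$$\nu_j\big(x+h(A_jx+B_j\bar u)\big)\le e^{-\lambda h}+ch^2<1.\tag{A.1}$$

Alternatively, switch to $i\ne j$ at time zero. Any signal with initial mode $i$ can follow from time $\tau_m$. Hence there is $r\in\mathcal R_i$ with

$$\nu_i(e^{A_i\tau_m}x+r)\le e^{-\lambda\tau_m}.\tag{A.2}$$

Let $\theta<1$ exceed both $e^{-\lambda h}+ch^2$ and $e^{-\lambda\tau_m}$. Let $Z_j$ be the matrix of Lemma 1 for $\nu_j$. Applied to its columns, (A.1) gives $Z_j+h(A_jZ_j+B_jU_j)=Z_j\hat P_j$ with $\|\hat P_j\|_1<1$. With $P_j=(\hat P_j-I)/h$, this is the first line of (C). In the same way, (A.2) gives the second line.

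**Necessity of (O).** Assume statement 2, with decay rate $\lambda$. Let $W_j(\chi)$ be the supremum of $e^{\lambda t}|\Phi(t,0)\chi|$ over $t\ge0$ and over signals with initial mode $j$. This is a norm. Since $\tau\le\tau_m$, concatenation of signals gives

$$W_i(e^{\mathcal A_{ii}t}\chi)\le e^{-\lambda t}W_i(\chi),\qquad W_i(T^0_{ij}\chi)\le e^{-\lambda\tau_m}W_j(\chi).$$

Take $\mathcal M_i,H_i,V_{ij}$ from Lemma 2 and set

$$M_i=\mathcal M_i\begin{bmatrix}I\\0\end{bmatrix},\qquad L_i=\mathcal M_i\begin{bmatrix}B_iD_{ci}\\B_{ci}\end{bmatrix}.$$

The first block column of $\mathcal M_i\mathcal A_{ii}=H_i\mathcal M_i$ is the first line of (O). For $x\in\mathcal N_i$ we have $T^0_{ij}(x,0)=(e^{A_i\tau_m}x,0)$. Together with $\mathcal M_iT^0_{ij}=V_{ij}\mathcal M_j$, this gives the second line.

**Sufficiency.** By Lemma 6, it is enough to construct an unfiltered controller for an arbitrary plant satisfying (C) and (O). As in [6,7], we use lifted observer and feedback states. Let $x_c=(r,p)$, and define controller mode $i$ by

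$$\begin{aligned}\dot r&=H_ir+M_iB_iU_ip-L_iy,\\ \dot p&=P_ip+Z_i^\dagger(A_i+I)(M_i^\dagger r-Z_ip),\qquad u=U_ip.\end{aligned}\tag{A.3}$$

Put $R_{ij}=Z_iQ_{ij}-e^{A_i\tau_m}Z_j$ and $N_{ij}=M_ie^{A_i\tau_m}-V_{ij}M_j$. For a switch from $j$ to $i$, define the transition by

$$\begin{aligned}x^+&=e^{A_i\tau_m}x+R_{ij}p,\\ r^+&=V_{ij}r+N_{ij}x+M_iR_{ij}p,\\ p^+&=Q_{ij}p+Z_i^\dagger e^{A_i\tau_m}(M_j^\dagger r-Z_jp).\end{aligned}\tag{A.4}$$

It is $i$-admissible, because $\operatorname{im}R_{ij}\subseteq\mathcal R_i$ and $N_{ij}$ vanishes on $\mathcal N_i$.

In mode $i$, use the coordinates $\xi=M_ix-r$, $\delta=x-Z_ip$ and $p$. This change of coordinates is invertible. Using $M_i^\dagger M_i=I$ and $Z_iZ_i^\dagger=I$, the reduced system (6) becomes

$$\begin{aligned}\dot\xi&=H_i\xi,&\xi^+&=V_{ij}\xi,\\ \dot\delta&=-\delta+(A_i+I)M_i^\dagger\xi,&\delta^+&=e^{A_i\tau_m}M_j^\dagger\xi,\\ \dot p&=P_ip+Z_i^\dagger(A_i+I)(\delta-M_i^\dagger\xi),\quad&p^+&=Q_{ij}p+Z_i^\dagger e^{A_i\tau_m}(\delta-M_j^\dagger\xi).\end{aligned}\tag{A.5}$$

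This is a cascade with bounded couplings. Its diagonal parts are uniformly exponentially stable in the norms $\|\xi\|_\infty$, $|\delta|$ and $\|p\|_1$. By variation of constants, the whole cascade is uniformly exponentially stable. Lemma 4 now gives a stabilizing controller without jumps. ∎

## Appendix B. Proof of Theorem 2

Statement 3 implies statement 2, by starting the controller at rest.

**Statement 2 implies statement 1.** Condition (C) was proved in Appendix A. For $x(0)=0$, the $\mathcal{KL}$ bound forces $u=0$, so the controller responds to zero output with zero input. Every trajectory described in (Z) is therefore a closed-loop trajectory on $[0,t)$. By scaling, (Z) holds with any $T_0$ such that $b(1,T_0)\le1/2$.

**Statement 1 implies statement 3.** Lemma 6 again lets us omit the filter. Applied to constant signals, (Z) shows that each mode is detectable. Choose $L_i$ such that $H_i=A_i+L_iC_i$ is Hurwitz. Note that $H_i=A_i$ on $\mathcal N_i$.

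We use (A.3) and (A.4) with $M_i=I$, and replace $V_{ij}$ by matrices $V_k$ taken from a Kalman filter. The argument is a uniform version of the detectability argument in [16].

Let $i_k=\sigma(t_k)$ and $F_k=e^{H_{i_k}(t_{k+1}-t_k)}$. Let $\Pi_k$ be the orthogonal projector with kernel $\mathcal N_{i_k}$. Define

$$\Sigma_1=I,\qquad\Sigma_k^+=(\Sigma_k^{-1}+\Pi_k)^{-1},\qquad\Sigma_{k+1}=F_k\Sigma_k^+F_k^T+I,\qquad V_k=e^{H_{i_k}\tau_m}(I-\Sigma_k^+\Pi_k).$$

The matrix $V_k$ is determined by $\sigma$ on $(-\infty,t_k]$ and equals $e^{A_{i_k}\tau_m}$ on $\mathcal N_{i_k}$. Thus (A.4) remains admissible and (A.5) remains valid. By Lemma 4, it suffices to prove that the $V_k$ are uniformly bounded and that the $\xi$-system is uniformly exponentially stable.

Fix an integer $m\ge T_0/\tau_m$. We claim that there is $\kappa$, independent of $k$ and $\sigma$, such that all sequences with $x_{l+1}=F_lx_l+w_l$ satisfy

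$$|x_{k+m}|^2\le|x_k|^2+\kappa\sum_{l=k}^{k+m-1}\big(|\Pi_lx_l|^2+|w_l|^2\big).\tag{B.1}$$

Otherwise, take counterexamples with $\kappa\to\infty$, normalized by $|x_k|^2+\sum|w_l|^2=1$. Along a subsequence, the $m$ modes are fixed, the $m$ durations converge in $[\tau_m,\infty]$, and the vectors converge. In the limit, $w_l=0$, $\Pi_lx_l=0$, $|x_k|=1$ and $|x_{k+m}|\ge1$.

If some limiting duration is infinite, the corresponding $F_l$ is zero, so $x_{k+m}=0$. If all are finite, the limit describes a zero-output trajectory of length at least $T_0$, so $|x_{k+m}|\le1/2$ by (Z). Both cases are contradictions, which proves (B.1).

The $F_l$ are uniformly bounded. Hence there is $\bar\kappa\ge\max\{\kappa,2\}$ with $\Sigma_k\le\bar\kappa I$ for $k\le m$ and all $\sigma$. The least-squares identity

$$x^T\Sigma_{l+1}^{-1}x=\min_{x=F_lx'+w}\big(x'^T\Sigma_l^{-1}x'+|\Pi_lx'|^2+|w|^2\big),$$

iterated $m$ times and combined with (B.1), shows that $\Sigma_k\le\bar\kappa I$ implies $\Sigma_{k+m}\le\bar\kappa I$. Thus $I\le\Sigma_k\le\bar\kappa I$ for all $k$, and the $V_k$ are uniformly bounded.

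Let $\xi_k=\xi(t_k)$. Then $\xi_{k+1}=F_k\Sigma_k^+\Sigma_k^{-1}\xi_k$. We have $F_k\Sigma_k^+F_k^T=\Sigma_{k+1}-I\le(1-1/\bar\kappa)\Sigma_{k+1}$ and $\Sigma_k^+\le\Sigma_k$. Since $F_k$ is invertible,

$$\xi_{k+1}^T\Sigma_{k+1}^{-1}\xi_{k+1}\le(1-1/\bar\kappa)\,\xi_k^T\Sigma_k^{-1}\Sigma_k^+\Sigma_k^{-1}\xi_k\le(1-1/\bar\kappa)\,\xi_k^T\Sigma_k^{-1}\xi_k .$$

The left side is also at most $\bar\kappa\|F_k\|^2\,\xi_k^T\Sigma_k^{-1}\xi_k$, and $\|F_k\|$ decays exponentially in $t_{k+1}-t_k$. The smaller of the two factors is at most $e^{-\lambda(t_{k+1}-t_k)}$ for a uniform $\lambda>0$. Between transitions, $\xi$ follows a Hurwitz matrix. Hence the $\xi$-system is uniformly exponentially stable.

**The last assertion.** The statements of Theorem 1 always imply statement 2 here. It remains to derive (O) from (Z) when the $\mathcal N_i$ intersect pairwise in $\{0\}$.

Apply Lemma 2 to the Hurwitz matrix $A_i+L_iC_i$, and also to the map that it induces on $\mathbb R^n/\mathcal N_i$. This gives two solutions $M_i'$ and $M_i''$ of the relations in the first line of (O), with kernels $\{0\}$ and $\mathcal N_i$ respectively. Stacking $M_i'$ above $M_i''/\varepsilon$ gives a solution $M_i$ of rank $n$, for every $\varepsilon>0$.

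For $x\in\mathcal N_i$, the vector $M_ie^{A_i\tau_m}x=(M_i'e^{A_i\tau_m}x,0)$ does not depend on $\varepsilon$. It is a linear function of $M_j''x$, because $M_j''$ is injective on $\mathcal N_i$. The second line of (O) therefore holds with $V_{ij}=O(\varepsilon)$, once $\varepsilon$ is small. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** By Lemma 6, it suffices to construct an unfiltered controller. The construction combines finite-time state reconstruction (cf. [17]) with the high-gain estimate used in [13]. It is arranged so that the high gain acts only on a signal whose dynamics do not depend on the plant mode. A mismatch then costs only a factor polynomial in the gain.

*Step 1: matched intervals.* The interval $[t-\tau_d,t+L]$ contains at most $N=N_0+(L+\tau_d)/\tau_a$ switches of $\sigma$. Hence $[t,t+L]$ contains at most $N$ switches of $\hat\sigma$.

Remove all intervals $[t_k,t_k+\tau_d]$ from $[t,t+L]$. At most $N+1$ intervals remain, of total length at least $L-N\tau_d$. On each of them, $\sigma=\hat\sigma$ is constant. Since $\tau_a>\tau_d$, we can fix $L$ so that

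$$h=\frac{L-N\tau_d}{5(N+1)}>0.$$

Every interval of length $L$ then contains a closed interval of length $4h$ on which $\sigma=\hat\sigma$ is constant. Only these shift-invariant properties are used below, so we may take the initial time to be $0$. Set $z=(y,u)$, and extend all signals by zero to negative times.

*Step 2: filters with finite memory.* Fix a mode $j$ and omit its index. Choose a continuous kernel $\psi$ supported in $(0,h)$ with $\int_0^h\psi(r)Ce^{-Ar}dr=I$. Put

$$\psi_0(s)=\int_s^\infty\psi(r)Ce^{A(s-r)}B\,dr,\qquad\hat x=\psi*y+\psi_0*u .$$

By variation of constants, $\hat x(t)=x(t)$ whenever $\sigma=j$ on $[t-h,t]\subset[0,\infty)$.

By controllability, there is a smooth matrix function $\Upsilon$, supported in $(0,h)$, such that the solution of $\dot\Xi=A\Xi+B\Upsilon$, $\Xi(0)=I$, vanishes on $[h,\infty)$. Define

$$a=\dot\Upsilon*\hat x-\Upsilon*(A\hat x+Bu),\qquad d=-\dot\Xi*\hat x+\Xi*(A\hat x+Bu).$$

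Both are convolutions of $z$ with continuous kernels supported in $[0,2h]$. Differentiate $d$, using $\Xi(0)=I$, $\dot\Xi(0)=A$ and $\ddot\Xi=A\dot\Xi+B\dot\Upsilon$. Restoring the index, we obtain

$$\dot d_j=A_jd_j+B_j(u-a_j),\quad\text{whatever the plant mode is.}\tag{C.1}$$

If $\sigma=j$ on $[t-2h,t]\subset[0,\infty)$, then $\hat x=x$ and $A\hat x+Bu=\dot x$ on $[t-h,t]$. Integration by parts then gives

$$a_j(t)=0,\qquad d_j(t)=x(t).\tag{C.2}$$

*Step 3: contraction.* For each $\kappa\ge1$ there are gains $K_j$ with

$$\|K_j\|\le c\kappa^n,\qquad\|e^{(A_j+B_jK_j)t}\|\le c\kappa^ne^{-\kappa t},$$

where $c$ is independent of $\kappa$. To obtain them, place all poles of each Brunovský chain at $-2\kappa$ and rescale its coordinates by powers of $\kappa$. Consider the law

$$u=a_{\hat\sigma}+K_{\hat\sigma}d_{\hat\sigma}+g,\tag{C.3}$$

where $g$ is a perturbation. Let $m(t)=|x(t)|+\operatorname{ess\,sup}_{[t-2h,t]}|z|$.

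First take $g=0$, and suppose that $\hat\sigma=j$ on $[s,t)$ with $t-s\le L$. By (C.1), $\dot d_j=(A_j+B_jK_j)d_j$ there. Hence

$$|d_j(r)|+|K_jd_j(r)|\le c\kappa^{2n}e^{-\kappa(r-s)}m(s),\qquad s\le r\le t.\tag{C.4}$$

The kernel of $a_j$ does not depend on $\kappa$. Thus $w=|x|+|u|$ satisfies $w(r)\le c\kappa^{2n}m(s)+c\int_s^rw$ on $[s,t)$. Gronwall's inequality gives

$$m(t)\le c\kappa^{2n}m(s),$$

with $c$ independent of $\kappa$. If $\sigma=\hat\sigma=j$ on $[s,s+4h]$, then (C.2) holds on $[s+2h,s+4h]$, and (C.4) gives

$$m(s+4h)\le c\kappa^{2n}e^{-2\kappa h}m(s).$$

Split $[t,t+L]$ at the controller switches and at the ends of one matched interval. This yields

$$m(t+L)\le(c\kappa^{2n})^{N+3}e^{-2\kappa h}m(t).$$

Fix $\kappa$ so large that this factor is at most $1/2$. From now on, constants may depend on $\kappa$.

For general $g$, linearity and Gronwall's inequality give $m(t+L)\le m(t)/2+c\sup_{[t,t+L]}|g|$. They also give $m(t+r)\le c(m(t)+\sup_{[t,t+r]}|g|)$ for $0\le r\le L$. Hence, for $0<\varrho<\min\{1,(\ln2)/L\}$,

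$$[x]_t+[z]_t\le c\,(|x(0)|+[g]_t).\tag{C.5}$$

*Step 4: a finite-dimensional realization.* By Lemma 3, approximate the kernel of $a_j+K_jd_j$ by $Y_je^{Ft}G$ within $\varepsilon e^{-t}$, with $F$ and $G$ common to all modes. The controller

$$\dot x_c=Fx_c+G\begin{bmatrix}y\\Y_{\hat\sigma}x_c\end{bmatrix},\qquad u=Y_{\hat\sigma}x_c$$

has the form (3). It satisfies (C.3) with $[g]_t\le c\varepsilon[z]_t+c_\varepsilon|x_c(0)|$. For small $\varepsilon$, (C.5) bounds $[x]_t$ and $[z]_t$ by a constant multiple of $|x(0)|+|x_c(0)|$. The same bound follows for $[x_c]_t$, since $\|e^{Ft}\|\le e^{-t}$. This proves Part 1.

**Part 2.** Take initial mode 1 and a period $p>\tau_d$. Let $\sigma=2$ on $[lp,lp+\tau_d)$ for $l=0,1,\dots$, and $\sigma=1$ elsewhere. An interval of length $\ell$ contains at most $2+2\ell/p\le N_0+\ell/\tau_a$ switches, so this signal is admissible. Let both switches of each period be detected at $lp+\tau_d$. Then $\hat\sigma\equiv1$.

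Suppose that a switched linear controller stabilizes (10). Letting $p\downarrow\tau_d$ in Definition 1 shows that $\mathcal A_{21}$ is Hurwitz. The constant signal shows that $\mathcal A_{11}$ is Hurwitz.

Write the transfer function of controller 1 as $n_c(s)/d_c(s)$, where $d_c(s)=\det(sI-A_{c1})$. The characteristic polynomials of the two matrices are

$$(s-1)d_c(s)-b_in_c(s),\qquad i=1,2.$$

A monic real Hurwitz polynomial is positive at $s=1$. Hence $-n_c(1)>0$ and $Mn_c(1)>0$, a contradiction. ∎
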